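# The worst-case price of adversarial corruption in $L_p$ density estimation over star-shaped classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a star-shaped class of densities bounded above and below, and let an adversary corrupt a fraction $\epsilon\le 1/3$ of $N$ observations. Liu and Neykov showed that the root minimax $L_2$ risk is at most of the order of the clean risk plus $\sqrt\epsilon$, and they asked about other losses. We show that the analogue for the $L_p$ loss, with $\epsilon^{1/p}$, holds when $2\le p<\infty$ and fails when $1\le p<2$. For $1\le p\le2$ and $CN^{-1/2}\le r\le1$, the largest robust risk among such classes on $[0,1]$ with clean risk at most $r$ is, up to constants,
$$r+\epsilon^{1/p}+r^{1/2}\epsilon^{1/4}.$$
Convex classes satisfying the optimality condition of Liu and Neykov attain this order. In total variation, one fixed star-shaped class has clean rate $N^{-1/2}$, but rate $N^{-3/8}$ when $\lfloor\sqrt N\rfloor$ observations are corrupted. If the densities are only bounded above and $r\ge C\sqrt{\log(1/\epsilon)/N}$, the last term becomes $(r\epsilon\log(1/\epsilon))^{1/3}$, so the additive bound fails even for $p=2$.

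## 1 Introduction

Minimax rates under contamination are often predicted by the rule
$$\text{robust rate}\ \asymp\ \text{clean rate}+\text{modulus of continuity}.$$
The modulus is the largest loss between two members of the model that are within total variation distance of order $\epsilon$. Chen, Gao and Ren (2018) proved that the right side is a general lower bound.

Liu and Neykov (2025) confirmed the rule for the $L_2$ loss over star-shaped classes of densities bounded above and below, under a condition that makes the modulus as large as possible. They asked whether other losses behave in the same way. They also doubted that the total variation entropy bound of Chen, Gao and Ren (2016) has a matching lower bound. We answer the first question for the $L_p$ losses with $p<\infty$. For the second, we find the best exponent that such a lower bound can have in their setting.

**Definition 1.1 (Density classes).** Let $\mu$ be a Borel probability measure on a compact Euclidean set $B$, and let $0\le\alpha<1<\beta<\infty$. Write $\mathcal F_B^{[\alpha,\beta]}$ for the set of $\mu$-densities $f:B\to[\alpha,\beta]$. A subset $\mathcal F$ is *star-shaped with centre* $f_0\in\mathcal F$ if
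$$f_\lambda:=f_0+\lambda(f-f_0)\in\mathcal F\qquad\text{for all } f\in\mathcal F,\ \lambda\in(0,1].$$

**Definition 1.2 (Risk).** Let $\tilde X_1,\dots,\tilde X_N$ be i.i.d. from $f$. A possibly randomized adversary $\mathcal C$ knows $f$, the sample and the estimator. It changes at most $m=\epsilon N$ observations, and we see the result $X$. For $1\le p<\infty$, put
$$R_p(\mathcal F,\epsilon):=\inf_{\hat f}\sup_{f\in\mathcal F}\sup_{\mathcal C}\big(\mathbb E\|\hat f(X)-f\|_p^2\big)^{1/2}.$$
We call $R_p(\mathcal F,0)$ the *clean risk*. Otherwise $m$ is always an integer with $1\le m\le N/3$.

**Condition 1.3.** For a fixed $c_0>0$, there are $f,g\in\mathcal F$ with $\mathrm{TV}(f,g)\le\epsilon/2$ and $\|f-g\|_2^2\ge c_0\epsilon$.

For $m\ge2$, contraction towards the centre shows that this is the requirement $\xi(\epsilon)\gtrsim\epsilon$ of Liu and Neykov, up to the value of $c_0$. Under it, and with $\alpha>0$, their theorem gives $R_2(\mathcal F,\epsilon)\asymp R_2(\mathcal F,0)+\sqrt\epsilon$. The $L_p$ modulus is always $O(\epsilon^{1/p})$, because $\|f-g\|_p^p\le\beta^{p-1}\|f-g\|_1$. The natural extension of their theorem is therefore
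$$R_p(\mathcal F,\epsilon)\asymp R_p(\mathcal F,0)+\epsilon^{1/p}.\tag{1}$$

***Core Problem:*** How large can the robust risk be, given the clean risk? With $B=[0,1]$ and Lebesgue measure, we seek the order of
$$\mathcal W_p^\alpha(r,\epsilon):=\sup\big\{R_p(\mathcal F,\epsilon):\ \mathcal F\subset\mathcal F_B^{[\alpha,\beta]}\text{ star-shaped},\ R_p(\mathcal F,0)\le r\big\}.$$

Let $\ell:=\log(1/\epsilon)$. For $1\le p\le2$ and a constant $C_0$, Theorem 2.11 gives
$$\mathcal W_p^\alpha(r,\epsilon)\asymp
\begin{cases}
r+\epsilon^{1/p}+r^{1/2}\epsilon^{1/4},&\alpha>0,\quad C_0N^{-1/2}\le r\le1,\\[2pt]
r+\epsilon^{1/p}+(r\epsilon\ell)^{1/3},&\alpha=0,\quad C_0\sqrt{\ell/N}\le r\le1.
\end{cases}\tag{2}$$
For $\alpha>0$, Corollary 2.12 shows that Condition 1.3 implies (1) exactly when $p\ge2$.

### 1.1 Related Literature

Shrotriya and Neykov (2023) described the clean $L_2$ rate by local entropy. The case $p=2$, $\alpha>0$ of our upper bound is due to Liu and Neykov (2025). Later work on star-shaped constraints treats robust mean estimation and regression under Hilbertian losses (Peng and Neykov, 2026; Li and Neykov, 2026). Other losses have been studied for particular smoothness classes, for example by Uppal, Singh and Póczos (2020). In testing, contamination and sample size are known to interact in subtle ways (Canonne et al., 2023; Vallinayagam, Pensia and Jog, 2026).

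The closest work is that of Ben-David, Bie, Kamath and Lechner (2023). They construct a class that is learnable in total variation but not robustly learnable. Each member has a light atom that encodes its identity, and the adversary erases that atom. They also prove that learnability survives oblivious additive contamination. Lechner, Bie and Kamath (2025) show that this positive result fails for adaptive adversaries. We borrow the idea of an erasable label. The differences are as follows.

1. Their labels identify a distribution from one observation. For bounded star-shaped classes a label carries limited information, and we determine how much harm its erasure can do.
2. Their separation concerns learnability. Our bounds are finite-sample and match up to constants.
3. Our upper bound allows adaptive replacement of observations, and our examples for $\alpha>0$ include convex classes.

The upper bound uses several known ideas. Posterior sampling with bounded log-likelihoods is differentially private (Dimitrakakis et al., 2017; Wang, Fienberg and Smola, 2015), and deliberate contamination can supply privacy (Hu et al., 2024). Subsampling strengthens privacy (Kasiviswanathan et al., 2011). Privacy is tied to robustness (Dwork and Lei, 2009; Ben-David et al., 2023) and protects a hold-out sample (Dwork et al., 2015). Our last step is a penalized minimum distance selection in the manner of Yatracos (1985) and Devroye and Lugosi (2001). The new step is to combine these tools with contraction towards the centre, which gives the sharp exponents in (2).

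### 1.2 Organization

Section 2.1 gives the examples and lower bounds. Section 2.2 constructs the estimator. Section 2.3 combines the two and treats the entropy question. Section 3 lists limitations. The proofs are in the appendices.

### 1.3 Notation

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $p'$ for the exponent conjugate to $p$, and $d_H$ for Hamming distance. Integrals are with respect to $\mu$, and $\mathrm{TV}(f,g)=\|f-g\|_1/2$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $\alpha,\beta,p$ and, where it is assumed, on $c_0$.

## 2 Main Results

### 2.1 Lower Bounds

We begin with the usual two-point bound.

**Lemma 2.1.** *If $\mathcal F\subset\mathcal F_B^{[0,\beta]}$ satisfies Condition 1.3, then $R_p(\mathcal F,\epsilon)\gtrsim\epsilon^{1/p}$.*

In the rest of this subsection, $B=[0,1]$ with Lebesgue measure and $h:=\min\{1-\alpha,\beta-1,1/2\}$. To define the *$K$ Haar functions* on an interval, cut it into $K$ equal cells. The $j$th function is $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. We reserve $v_1,\dots,v_K$ for the Haar functions on $[1/2,1]$.

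**Lemma 2.2 (Erasure).** *Let $I\subset[0,1/2)$ be an interval and $b>0$. Suppose $\mathcal F$ contains densities $f^\omega$, $\omega\in\{\pm1\}^K$, such that $\int_If^\omega\le\epsilon/8$ and $f^\omega\ge1/2$ on $[1/2,1]$. Suppose also that*
$$f^\omega=\bar f+b\sum_{j}\omega_jv_j\quad\text{outside }I,$$
*where $\bar f$ does not depend on $\omega$. If $K\ge32Nb^2$, then $R_p(\mathcal F,\epsilon)\ge b/4$.*

**Definition 2.3 (Labelled cube).** Let $u_1,\dots,u_K$ be the Haar functions on an interval $I\subset[0,1/2)$ of length $w$, and let $t\in[0,1]$. Define the convex class
$$\mathcal Q(I,K,t):=\Big\{1+h\sum_{j=1}^K\theta_j(u_j+tv_j):\ \theta\in[-1,1]^K\Big\}\subset\mathcal F_B^{[\alpha,\beta]}.$$

Each parameter appears twice: in a narrow, tall label $u_j$ and in a wide, shallow perturbation $tv_j$. If $w^{1/p}\ll t\ll w^{1/2}$, the label carries most of the information and the wide part carries most of the loss. This range of $t$ exists only when $p<2$.

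**Lemma 2.4.** *Let $1\le p\le2$. On clean data from $\mathcal Q(I,K,t)$, the plug-in estimator based on*
$$\hat\theta_j:=\frac{K}{hwN}\sum_{i=1}^Nu_j(X_i)$$
*has root risk at most $(w^{1/p}+t)\sqrt{K/(wN)}$. The constant estimator $1$ has error at most $w^{1/p}+t$.*

**Theorem 2.5 (Densities bounded below).** *Let $\alpha>0$, $1\le p\le2$ and $N^{-1/2}\le r\le1$. There is a convex $\mathcal F\subset\mathcal F_B^{[\alpha,\beta]}$ that satisfies Condition 1.3 with $c_0=h^2/2$ and has*
$$R_p(\mathcal F,0)\lesssim r,\qquad R_p(\mathcal F,\epsilon)\gtrsim r+\epsilon^{1/p}+r^{1/2}\epsilon^{1/4}.$$

If the centre may vanish, one observation from the label can reveal about $\ell$ bits. This changes the answer.

**Theorem 2.6 (Densities bounded only above).** *Let $1\le p\le2$ and $\sqrt{\ell/N}\le r\le1$. There is a star-shaped $\mathcal F\subset\mathcal F_B^{[0,\beta]}$ with*
$$R_p(\mathcal F,0)\lesssim r,\qquad R_p(\mathcal F,\epsilon)\gtrsim r+\epsilon^{1/p}+(r\epsilon\ell)^{1/3}.$$

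**Remark 2.7.** For $p=2$, $r=\sqrt\epsilon$ and $m\ge\ell$, the robust risk is at least of order $\sqrt\epsilon\,\ell^{1/3}$. Appendix A shows that both bounds persist for a larger star-shaped class that contains the uniform density and satisfies Condition 1.3. Proposition 2.21 of Liu and Neykov (2025), applied at $0$ and at $\epsilon$, would give (1) for this class. That proposition therefore needs more than one member bounded below. Theorem 2.10(a) recovers (1) for $p=2$ when this member is a centre, as it always is in a convex class.

### 2.2 Upper Bound

Let $\mathcal F\subset\mathcal F_B^{[0,\beta]}$ be star-shaped with centre $f_0$. Suppose some estimator $\hat\nu$ has clean root risk at most $r>0$ over $\mathcal F$.

Fix $\lambda\in(0,1/2]$. Keep each clean observation with probability $\lambda$, and otherwise replace it by a draw from $f_0$. The result is a sample from $f_\lambda\in\mathcal F$, from which $f$ can be estimated with error $r/\lambda$. This thinning weakens an adversary in two ways. Few corrupted points survive, and when $f_0$ is bounded below each survivor has little effect on likelihood ratios.

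Choose $\gamma\ge0$ and $\eta>0$ such that
$$0<g_\lambda(x)+\gamma\le e^{\eta}\big(g'_\lambda(x)+\gamma\big)\qquad\text{for all }g,g'\in\mathcal F,\ x\in B.\tag{3}$$
Put $s:=1+N\gamma+\eta\lambda m$ and $\rho:=4r/\lambda$. For a finitely supported law $\pi$ on $\mathcal F$, define
$$\Lambda(\pi,f):=-\log\sum_g\pi(g)\exp\big(-s\|g-f\|_p^2/\rho^2\big)\ \ge0 .$$

**Lemma 2.8 (A stable source of candidates).** *There are a finite $\mathcal G\subset\mathcal F$ and a measurable family $(\pi_z)_{z\in B^N}$ of laws on $\mathcal G$ such that:*

*(i) $\pi_z(g)\le e^{4\eta\,d_H(z,z')}\pi_{z'}(g)$ for all $z,z'$ and $g$;*

*(ii) $\mathbb E\,\Lambda(\pi_Z,f)\le2s$ whenever $f\in\mathcal F$ and $Z\sim f_\lambda^{\otimes N}$.*

We compare candidates using the observations that were not kept. For distinct $g,g'\in\mathcal G$, let
$$\phi_{g,g'}:=\operatorname{sign}(g-g')\,\frac{|g-g'|^{p-1}}{\|g-g'\|_p^{p-1}},\qquad \phi_{g,g}:=0.$$
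Then $\|\phi_{g,g'}\|_{p'}\le1$, $\phi_{g',g}=-\phi_{g,g'}$ and $\int\phi_{g,g'}(g-g')=\|g-g'\|_p$.

Given an index set $H$ and $1\le x\le N$, let $\hat P_x\phi$ be the average over $i\in H$ of $\phi(X_i)$ clipped to $[-A,A]$. Here $A:=(\epsilon\vee (x/N))^{-1/p'}$, so $A=1$ when $p=1$. For $x>N$, set $\hat P_x\phi:=0$. Finally, put
$$q:=p\vee2,\qquad \psi(x):=\epsilon^{1/p}+(x/N)^{1/q},\qquad a_j:=5C_1\psi(s+\log j),$$
where $C_1=C_1(\beta)$ is the constant in (5) below.

**Algorithm 1.**

1. Draw independent $\kappa_i\sim\mathrm{Bernoulli}(\lambda)$ and $W_i\sim f_0$ for $i\le N$. Set $Z_i=X_i$ if $\kappa_i=1$, and $Z_i=W_i$ otherwise.
2. Draw $g_1,g_2,\dots$ independently from $\pi_Z$.
3. Let $H=\{i:\kappa_i=0\}$. If $|H|<N/4$, return $f_0$.
4. With $\phi_{ij}=\phi_{g_i,g_j}$ and $T_{ij}=\hat P_{s+\log(ij)}\phi_{ij}$, set
$$\Gamma(j)=a_j+\sup_i\Big(\Big|T_{ij}-\int\phi_{ij}g_j\Big|-a_i\Big).$$
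5. Return $g_{\hat\jmath}$, where $\hat\jmath$ is the first index with $\Gamma(\hat\jmath)\le\inf_j\Gamma(j)+\psi(s)$.

The estimator $\nu^*(X)$ is the conditional expectation of the output given $X$. It is deterministic, so nothing is hidden from the adversary.

**Lemma 2.9.** *If (3) holds and $\lambda m\ge1/2$, then for every $f\in\mathcal F$ and every adversary,*
$$\big(\mathbb E\|\nu^*(X)-f\|_p^2\big)^{1/2}\lesssim \frac r\lambda+\epsilon^{1/p}+\Big(\frac sN\Big)^{1/q}.$$

**Theorem 2.10 (Upper bound).** *Let $\mathcal F\subset\mathcal F_B^{[0,\beta]}$ be star-shaped with centre $f_0$, and let $R_p(\mathcal F,0)\le r$.*

*(a) If $f_0\ge\alpha>0$ and $2\le p<\infty$, then $R_p(\mathcal F,\epsilon)\lesssim r+\epsilon^{1/p}$.*

*(b) If $f_0\ge\alpha>0$, $1\le p\le2$ and $r\ge N^{-1/2}$, then $R_p(\mathcal F,\epsilon)\lesssim r+\epsilon^{1/p}+r^{1/2}\epsilon^{1/4}$.*

*(c) If $1\le p\le2$ and $r\ge\sqrt{\ell/N}$, then $R_p(\mathcal F,\epsilon)\lesssim r+\epsilon^{1/p}+(r\epsilon\ell)^{1/3}$.*

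### 2.3 Minimax Rate

**Theorem 2.11 (Worst-case rate).** *Let $1\le p\le2$. There is a constant $C_0=C_0(\alpha,\beta,p)$ for which (2) holds. When $\alpha>0$, the order is unchanged if the supremum is restricted to convex classes satisfying Condition 1.3 with $c_0=h^2/2$.*

**Corollary 2.12 (The threshold $p=2$).** *Let $\alpha>0$.*

*(a) If $2\le p<\infty$, then (1) holds for every star-shaped $\mathcal F\subset\mathcal F_B^{[\alpha,\beta]}$ satisfying Condition 1.3.*

*(b) If $1\le p<2$ and $N\ge9$, there are $\epsilon$ and a convex $\mathcal F\subset\mathcal F_{[0,1]}^{[\alpha,\beta]}$ satisfying Condition 1.3 with*
$$R_p(\mathcal F,\epsilon)\gtrsim N^{(2-p)/8}\big(R_p(\mathcal F,0)+\epsilon^{1/p}\big).$$

The failure also occurs for a class that depends on neither $N$ nor $\epsilon$.

**Proposition 2.13 (A fixed class).** *Let $\alpha>0$, $I_n=[16^{-n},2\cdot16^{-n})$ and $\mathcal F_\star=\bigcup_{n\ge1}\mathcal Q(I_n,4^n,8^{-n})$. This class is star-shaped with centre $1$. For $N\ge9$,*
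$$R_1(\mathcal F_\star,0)\asymp N^{-1/2},\qquad R_1\big(\mathcal F_\star,\lfloor\sqrt N\rfloor/N\big)\asymp N^{-3/8}.$$

**Remark 2.14 (Huber's model).** The lower bound $N^{-3/8}$ also holds for i.i.d. data from $(1-\epsilon)f+\epsilon Q$. In a labelled cube with $w\le\epsilon/8$, pair the vertex $\omega$ with the contaminating density
$$w^{-1}\mathbf 1_I-\frac{1-\epsilon}{\epsilon}\,h\sum_j\omega_ju_j\ \ge0.$$
The mixture does not depend on $\omega$ on $I$, and it equals $(1-\epsilon)f^\omega$ elsewhere. The proof of Lemma 2.2 then applies to these mixtures.

We now turn to the entropy question. Let $\mathcal N(\delta)$ be the least number of closed $L_1$ balls of radius $\delta$, centred in $\mathcal F$, that cover $\mathcal F$. Set
$$\Delta(\mathcal F)^2:=\inf_{\delta>0}\big\{\delta^2+N^{-1}\log\mathcal N(\delta)\big\}.$$
Chen, Gao and Ren (2016) obtain total variation error of order $\Delta(\mathcal F)+\epsilon$ in Huber's model.

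**Proposition 2.15 (Total variation entropy).** *Let $\alpha>0$.*

*(a) Every star-shaped $\mathcal F\subset\mathcal F_B^{[\alpha,\beta]}$ satisfies $\Delta(\mathcal F)\lesssim R_1(\mathcal F,0)^{2/3}+\sqrt{(\log N)/N}$.*

*(b) For every $\delta\in[N^{-1/2},1]$, there is a convex $\mathcal F\subset\mathcal F_{[0,1]}^{[\alpha,\beta]}$ with $\Delta(\mathcal F)\asymp\delta$ and $R_1(\mathcal F,\epsilon)\le\delta^{3/2}+2\epsilon$ for all $\epsilon$, including $\epsilon=0$.*

Thus there is no matching lower bound in general. Once $\Delta$ exceeds a large multiple of $\sqrt{(\log N)/N}$, the risk is at least of order $\Delta^{3/2}$, and this exponent cannot be improved.

## 3 Discussion

For star-shaped classes bounded above and below, the additive form of the theorem of Liu and Neykov extends to every finite $p\ge2$ and to no $p<2$. For $p<2$, a set of mass $\epsilon$ can contribute little to the loss while holding most of the information. Formula (2) gives the worst-case cost of losing that set.

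Formula (2) is a supremum over classes with a given clean risk, and an individual class may be easier. We have not determined $\mathcal W_p^\alpha$ below the stated ranges of $r$, or for $\alpha=0$ and $p>2$. The estimator uses $\epsilon$ and relies on a minimax argument, so it is not computationally explicit.

## A Minimax Lower Bounds

We use Le Cam's inequality in the following form. For any norm and any estimator $\hat y$,
$$\mathbb E_P\|\hat y-y\|+\mathbb E_{P'}\|\hat y-y'\|\ge\|y-y'\|\,\big(1-\mathrm{TV}(P,P')\big).\tag{4}$$

**Proof of Lemma 2.1.** Let $f,g$ be as in Condition 1.3 and put $d=|f-g|$. Since $\int d\le\epsilon$, the set $\{d\le c_0/2\}$ contributes at most $c_0\epsilon/2$ to $\int d^2$. Hence $\mu(d>c_0/2)\ge c_0\epsilon/(2\beta^2)$, and $\|d\|_p\gtrsim\epsilon^{1/p}$.

Couple samples from $f$ and $g$ maximally in each coordinate. By Markov's inequality, they differ in more than $m$ places with probability at most $1/2$. Under $f$, let the adversary switch to the coupled sample whenever its budget allows. The resulting law is within total variation $1/2$ of $g^{\otimes N}$. By (4), $R_p(\mathcal F,\epsilon)\ge\|d\|_p/4$. ∎

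**Proof of Lemma 2.2.** Let $P_\omega$ be the law of a draw from $f^\omega$ after $I$ is collapsed to one fixed point of $I$. The mass of that point does not depend on $\omega$, because $\int v_j=0$. If $\omega,\omega'$ differ in one coordinate, then
$$\mathrm{KL}(P_\omega\|P_{\omega'})\le\chi^2(P_\omega\|P_{\omega'})\le 2\,(2b)^2\frac1{2K}=\frac{4b^2}K.$$
Pinsker's inequality gives $\mathrm{TV}(P_\omega^{\otimes N},P_{\omega'}^{\otimes N})\le\sqrt{2Nb^2/K}\le1/4$.

Let the adversary collapse all observations in $I$ whenever there are at most $m$ of them. By Markov's inequality, this fails with probability at most $1/8$. The observed laws at neighbouring vertices are therefore within total variation $1/2$.

The $v_j$ have disjoint supports, so
$$\|\hat f-f^\omega\|_p\ge\|\hat f-f^\omega\|_1\ge\sum_j\Big|\int v_j(\hat f-f^\omega)\Big|.$$
Flipping $\omega_j$ changes $\int v_jf^\omega$ by $b/K$. By (4), each summand has expectation at least $b/(4K)$ when $\omega$ is uniform. Summing over $j$ proves the lemma. ∎

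**Proof of Lemma 2.4.** We have $\mathbb Eu_j(X_1)=h\theta_jw/K$ and $\mathbb Eu_j(X_1)^2=w/K$. So $\hat\theta_j$ is unbiased, with variance at most $K/(h^2wN)$. The plug-in error equals
$$h\,(w+t^p/2)^{1/p}\Big(\frac1K\sum_j|\hat\theta_j-\theta_j|^p\Big)^{1/p}.$$
For $p\le2$, the last factor is at most the corresponding quadratic mean, which gives the first claim. Replacing $\hat\theta$ by $0$ gives the second. ∎

**Proof of Theorem 2.5.** Let $I_0=[1/4,1/4+\epsilon/8)$ and $\mathcal Q_0=\mathcal Q(I_0,1,0)$. The endpoints of this segment have total variation distance $h\epsilon/8$ and squared $L_2$ distance $h^2\epsilon/2$. Thus every class containing $\mathcal Q_0$ satisfies Condition 1.3. By Lemma 2.4,
$$R_p(\mathcal Q_0,0)\le(\epsilon/8)^{1/p-1/2}N^{-1/2}\le r.$$

Put $t=r\vee r^{1/2}\epsilon^{1/4}\le1$. If $t<\epsilon^{1/p}$, take $\mathcal F=\mathcal Q_0$ and apply Lemma 2.1.

Otherwise let $I=[0,\epsilon/8)$ and $K=\lceil32Nt^2\rceil\le33Nt^2$, and take the convex class
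$$\mathcal F=\{f+g-1:\ f\in\mathcal Q_0,\ g\in\mathcal Q(I,K,t)\}.$$
The two perturbations have disjoint supports. Hence $\mathcal F\subset\mathcal F_B^{[\alpha,\beta]}$, and the bounds of Lemma 2.4 remain valid for each component. This gives
$$R_p(\mathcal F,0)\lesssim r+t\,\big(1\wedge t/\sqrt\epsilon\big)=2r.$$
For the equality, note that $t=r$ when $r\ge\sqrt\epsilon$, while $t^2=r\sqrt\epsilon\le\epsilon$ otherwise. Lemma 2.2 with $b=ht$ gives $R_p(\mathcal F,\epsilon)\ge ht/4$. Since $t$ is the largest of the three terms in the claimed bound, the proof is complete. ∎

**Proof of Theorem 2.6.** Put $t=(r\epsilon\ell)^{1/3}\le1$. If $t<r\vee\epsilon^{1/p}$, use Theorem 2.5 with $\alpha=1/2$, noting that $\ell>1$. Assume from now on that $t\ge r\vee\epsilon^{1/p}$. Then $\ell/N\le t^2\le\epsilon\ell$.

*The class.* Set
$$w=h/4,\quad I=[0,w),\quad f_0=\frac{\mathbf 1_{[w,1]}}{1-w},\quad L=\lceil\log_2(1/\epsilon)\rceil,\quad k=\Big\lceil\frac{32Nt^2}L\Big\rceil\lesssim\frac{Nt^2}\ell .$$
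Cut $I$ into $k$ equal blocks. Cut each block into $2^L$ equal cells indexed by $\{\pm1\}^L$. Put $K=kL$ and read $\omega\in\{\pm1\}^K$ as $k$ words of length $L$. Let $E_\omega$ be the union, over the blocks, of the cell indexed by that block's word. Its measure is $a=w2^{-L}$, so $a\asymp\epsilon$ and $a\le\epsilon/8$. With $b=ht/2$, define
$$f^\omega=(1-a)f_0+\mathbf 1_{E_\omega}+b\sum_{j=1}^K\omega_jv_j,\qquad
\mathcal F=\big\{f_0+\theta(f^\omega-f_0):\ \theta\in[0,1],\ \omega\in\{\pm1\}^K\big\}.$$
Since $f_0\le1+h/3$, these are densities with values in $[0,\beta]$. Also $f^\omega\ge1/2$ on $[1/2,1]$. Lemma 2.2 gives $R_p(\mathcal F,\epsilon)\ge ht/8$.

*The clean risk.* Let $\hat\theta=\#\{i:X_i\in I\}/(Na)$. It is unbiased for $\theta$, with variance at most $1/(Na)$. An observation in a block reveals that block's word. Let $\hat\omega$ consist of the revealed words, with a fixed word for each empty block. The fraction $F$ of empty blocks satisfies $\mathbb EF\le e^{-\theta aN/k}$.

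Since $a^{1/p}\le t$ and $p\le2$, we have $\|f^{\hat\omega}-f_0\|_p\lesssim t$ and $\|f^{\hat\omega}-f^\omega\|_p\lesssim tF^{1/p}\le tF^{1/2}$. The estimator $f_0+\hat\theta(f^{\hat\omega}-f_0)$ therefore has error $\lesssim t|\hat\theta-\theta|+t\theta F^{1/2}$. Its root risk is at most a constant times
$$\frac t{\sqrt m}+t\,\theta e^{-\theta aN/(2k)}\lesssim\frac t{\sqrt m}+\frac{tk}m\lesssim\sqrt{\frac\ell N}+\frac{t^3}{\epsilon\ell}\le2r.\qquad∎$$

**Proof of the claim in Remark 2.7.** Here $t=\sqrt\epsilon\,\ell^{1/3}\ge r$, so the class is the one just constructed. Let $u_0$ be the Haar function on $I_0$, and adjoin the convex set
$$\{f_0+\theta(1-f_0)+\theta'hu_0/2:\ 0\le\theta\le1,\ |\theta'|\le1\}.$$
The union lies in $\mathcal F_B^{[0,\beta]}$, is star-shaped about $f_0$, contains $1$, and satisfies Condition 1.3. The added set is two-dimensional, so the projection estimator has root risk $O(N^{-1/2})$ on it.

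Compute the estimators $\hat f_1,\hat f_2$ for the two pieces on half of the sample. If they differ, let $\phi=(\hat f_1-\hat f_2)/\|\hat f_1-\hat f_2\|_2$. Choose the one for which $\int\phi\hat f_i$ is closer to the mean $\bar\phi$ of $\phi$ on the other half. The error is at most $3\min_i\|\hat f_i-f\|_2+2|\bar\phi-\int\phi f|$. Since $\int\phi^2f\le\beta$, the clean risk remains $O(r)$. The robust risk cannot decrease when the class grows. ∎

## B Minimax Upper Bound

**Proof of Lemma 2.8.**

*A finite net.* Suppose $f^1,\dots,f^k\in\mathcal F$ are pairwise more than $4r$ apart. The events $\{\|\hat\nu-f^i\|_p\le2r\}$ are disjoint. The $i$th has probability at least $3/4$ under $f^i$, and hence $\mu^{\otimes N}$-measure at least $\frac34\beta^{-N}$. A maximal such set $\mathcal G$ is therefore finite. Every $g\in\mathcal F$ has a point $n(g)\in\mathcal G$ within distance $4r$.

Let $\mathcal K$ be the convex set of measurable families of laws on $\mathcal G$ that satisfy (i) with $2\eta$ in place of $4\eta$.

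*One prior.* Let $\Pi$ be a finitely supported prior on $\mathcal F$. Define
$$L_g(z)=\prod_{i=1}^N\big(g_\lambda(z_i)+\gamma\big),\qquad M(z)=\sum_g\Pi(g)L_g(z),\qquad \Pi_z(g)=\frac{\Pi(g)L_g(z)}{M(z)}.$$
Changing one coordinate of $z$ multiplies $L_g$ by a factor $c_g$, and (3) gives $c_g/c_{g'}\le e^{2\eta}$. Thus the image $\pi_z$ of $\Pi_z$ under $n$ defines a member of $\mathcal K$.

Draw $f\sim\Pi$ and $Z\sim f_\lambda^{\otimes N}$. Let $M^0$ and $\Pi^0_z$ be the true marginal density and posterior, obtained by setting $\gamma=0$ above. Where $M^0>0$, we have $\Pi_z\ge\Pi_z^0\,M^0(z)/M(z)$. By Jensen's inequality,
$$\Lambda(\pi_Z,f)\le\log\frac{M(Z)}{M^0(Z)}+\frac s{\rho^2}\sum_g\Pi_Z^0(g)\,\|n(g)-f\|_p^2.$$
The first term has expectation at most $\log\int M\,d\mu^{\otimes N}=N\log(1+\gamma)\le s$.

For the second term, draw $G\sim\Pi^0_Z$, so that $(G,Z)$ and $(f,Z)$ have the same law. The function $f_0+(\hat\nu(Z)-f_0)/\lambda$ is within $r/\lambda$ of $f$ in root mean square, because $f_\lambda\in\mathcal F$. It is therefore also within $r/\lambda$ of $G$. Hence
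$$\big(\mathbb E\|n(G)-f\|_p^2\big)^{1/2}\le4r+2r/\lambda\le\rho.$$
So the $\Pi$-average of $\mathbb E\Lambda(\pi_Z,f)$ is at most $2s$.

*Finitely many densities.* Let $f^1,f^2,\dots$ now be an $L_p$-dense sequence in $\mathcal F$. Write $\mathcal L(\pi,f)=\mathbb E\Lambda(\pi_Z,f)$ with $Z\sim f_\lambda^{\otimes N}$. This is convex in $\pi$. The set
$$\{y\in\mathbb R^k:\ \text{some }\pi\in\mathcal K\text{ has }\mathcal L(\pi,f^i)\le y_i\text{ for all }i\le k\}$$
is thus convex and closed under increasing coordinates. It contains $(2s+1/k,\dots,2s+1/k)$. Otherwise a separating hyperplane would give a prior contradicting the previous step. Let $\pi^k\in\mathcal K$ witness this membership.

*All densities.* The sequence $(\pi^k)$ is bounded in $L_2(\mu^{\otimes N};\mathbb R^{\mathcal G})$. By weak compactness and Mazur's lemma, there are $\bar\pi^k\in\operatorname{conv}\{\pi^j:j\ge k\}\subset\mathcal K$ that converge almost everywhere. For every $z$, define $\pi_z(g)$ to be proportional to $\limsup_k\bar\pi_z^k(g)$. The normalizing sum is at least $1$. Both the numerator and the normalizing sum obey the ratio bound with $2\eta$, so (i) holds everywhere.

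Since $\pi_z=\lim_k\bar\pi^k_z$ almost everywhere, convexity and bounded convergence give $\mathcal L(\pi,f^i)\le2s$ for all $i$. The function $\Lambda$ is bounded, and it is Lipschitz in $f$ uniformly in its first argument. The law $f_\lambda^{\otimes N}$ is continuous in $f$ in total variation. Hence $\mathcal L(\pi,\cdot)$ is continuous, and (ii) follows. ∎

**Proof of Lemma 2.9.** By Jensen's inequality, it suffices to bound the risk of the randomized output. The auxiliary variables $\kappa,W$ are independent of $(\tilde X,X)$.

Form $\tilde Z$ from $\tilde X$ using the same $\kappa$ and $W$. Then $\tilde Z\sim f_\lambda^{\otimes N}$. Given $\kappa$, the variables $(\tilde X_i)_{i\in H}$ are i.i.d. from $f$ and independent of $\tilde Z$.

Put $S=4\eta\,d_H(Z,\tilde Z)$, so that $e^{-S}\pi_{\tilde Z}\le\pi_Z\le e^S\pi_{\tilde Z}$. Given $(\tilde X,X)$, the distance $d_H(Z,\tilde Z)$ is binomial with at most $m$ trials and success probability $\lambda$. Since $\lambda m\ge1/2$,
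$$\mathbb ES\le4s,\qquad \mathbb ES^2\le16\eta^2(\lambda m+\lambda^2m^2)\le48s^2.$$

*Step 1: a good candidate appears early.* Let $\Lambda=\Lambda(\pi_{\tilde Z},f)$ and $D^2=\rho^2(\Lambda+1)/s$. Lemma 2.8 gives $\mathbb ED^2\le3\rho^2$. By the definition of $\Lambda$,
$$\pi_{\tilde Z}\{g:\|g-f\|_p\le D\}\ge e^{-\Lambda}-e^{-\Lambda-1}\ge e^{-\Lambda-1}.$$
Let $J$ be the first index with $\|g_J-f\|_p\le D$. Given $(\tilde X,X,\kappa,W)$, it is geometric with mean at most $e^{\Lambda+1+S}$. Therefore
$$\mathbb E\log J\le\mathbb E(\Lambda+1+S)\le7s.$$

*Step 2: one test function.* Fix $\phi$ with $\|\phi\|_{p'}\le1$, fix $1\le x\le N$, and condition on $\kappa$ with $|H|\ge N/4$. Write $\zeta=\epsilon\vee (x/N)$, so that $A\zeta=\zeta^{1/p}\le\psi(x)$.

- Clipping changes $\int\phi f$ by at most $\beta A^{1-p'}=\beta\zeta^{1/p}$ when $p>1$, and by zero when $p=1$.
- Corruption changes the clipped average by at most $2Am/|H|\le8\zeta^{1/p}$.
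- The clipped function has variance $\sigma^2\le\beta$ if $p\le2$, and $\sigma^2\le\beta A^{2-p'}=\beta\zeta^{2/p-1}$ if $p>2$. In both cases $\sigma^2x/N\le\beta\psi(x)^2$.

Let $\Xi$ be the absolute deviation from its mean of the clipped average of the *clean* observations in $H$. By Bernstein's inequality, for each $y\ge0$, with probability at least $1-2e^{-y}$,
$$\Xi\le\sqrt{\frac{2\sigma^2y}{|H|}}+\frac{2Ay}{|H|}\le C\psi(x)\Big(1+\frac yx\Big),$$
where $C=C(\beta)$. Define $Y(\phi,x)=x\,\big(\Xi/(C\psi(x))-1\big)_+$. Then, for a suitable $C_1\ge\beta$,
$$\Big|\hat P_x\phi-\int\phi f\Big|\le C_1\psi(x)\Big(1+\frac{Y(\phi,x)}x\Big),\qquad \mathbb E\big[e^{Y(\phi,x)/2}\mid\kappa\big]\le3.\tag{5}$$
For $x>N$, (5) holds with $Y=0$, since $|\int\phi f|\le\beta$ and $\psi(x)\ge1$. Also set $Y=0$ when $|H|<N/4$. In all cases, $Y(\phi,x)$ depends only on $\kappa$ and $(\tilde X_i)_{i\in H}$.

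*Step 3: all pairs of candidates.* Through the adversary, the candidates may depend on the hold-out observations. Stability controls this dependence. Let $x_{ij}=s+\log(ij)$ and $Y_{ij}=Y(\phi_{ij},x_{ij})$. For $i\ne j$,
$$\begin{aligned}
\mathbb E\,e^{Y_{ij}/2-2S}&=\mathbb E\sum_{g,g'}e^{-2S}\pi_Z(g)\pi_Z(g')\,e^{Y(\phi_{g,g'},x_{ij})/2}\\
&\le\mathbb E\sum_{g,g'}\pi_{\tilde Z}(g)\pi_{\tilde Z}(g')\,e^{Y(\phi_{g,g'},x_{ij})/2}\le3.
\end{aligned}$$
The last step uses (5) and the independence of $\tilde Z$ and $(\tilde X_i)_{i\in H}$ given $\kappa$. Also $Y_{ii}=0$.

Let $V=\sup_{i,j}\big(Y_{ij}-4S-4\log(ij)\big)_+$. A union bound gives
$$\mathbb P(V>y)\le3e^{-y/2}\sum_{i,j}(ij)^{-2}\le9e^{-y/2}.$$
Hence $U:=C_1(4S+V)\psi(s)/s$ satisfies $\mathbb EU^2\lesssim\psi(s)^2$. The function $\psi$ is increasing and subadditive, and $\psi(x)/x$ is decreasing. On $\{|H|\ge N/4\}$, (5) therefore gives
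$$\Big|T_{ij}-\int\phi_{ij}f\Big|\le5C_1\psi(x_{ij})+U\le a_i+a_j+U\qquad\text{for all }i,j.\tag{6}$$

*Step 4: selection.* Work on $\{|H|\ge N/4\}$. Taking $i=j$ in the supremum shows that $\Gamma\ge0$. Since $\phi_{ji}=-\phi_{ij}$ and $T_{ji}=-T_{ij}$,
$$\|g_i-g_j\|_p\le\Big|T_{ij}-\int\phi_{ij}g_j\Big|+\Big|T_{ji}-\int\phi_{ji}g_i\Big|\le\Gamma(i)+\Gamma(j).$$
By (6) and Hölder's inequality, $\Gamma(J)\le2a_J+U+D$. Consequently,
$$\|g_{\hat\jmath}-f\|_p\le D+2\Gamma(J)+\psi(s)\le3D+4a_J+2U+\psi(s).$$
Since $2/q\le1$, Jensen's inequality and Step 1 give $\mathbb Ea_J^2\lesssim\psi(s)^2$. The right side thus has root mean square $O(\rho+\psi(s))$.

Finally, Hoeffding's inequality gives $\mathbb P(|H|<N/4)\le e^{-N/8}\le8/N\le8\psi(s)^2$. On that event the error is at most $\beta$. ∎

**Proof of Theorem 2.10.** We may assume $r>0$. Some estimator has clean root risk at most $2r$, so Lemma 2.9 applies with $2r$ in place of $r$.

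Suppose $f_0\ge\alpha$. Then $g'_\lambda\ge\alpha/2$ and $|g_\lambda-g'_\lambda|\le\lambda\beta$. So (3) holds with $\gamma=0$ and $\eta=2\lambda\beta/\alpha$, and $s\lesssim1+\lambda^2m$. Taking $\lambda=1/2$ proves (a).

For (b), take $\lambda=\frac12(1\wedge r^{1/2}\epsilon^{-1/4})$. Since $r\ge N^{-1/2}$, we have $\lambda\ge m^{-1/4}/2$, so $\lambda m\ge1/2$. Lemma 2.9 gives
$$R_p(\mathcal F,\epsilon)\lesssim r/\lambda+\epsilon^{1/p}+N^{-1/2}+\lambda\sqrt\epsilon\lesssim r+\epsilon^{1/p}+r^{1/2}\epsilon^{1/4}.$$

For (c), take $\lambda=\frac12\big(1\wedge(r^2/(\epsilon\ell))^{1/3}\big)\ge m^{-1/3}/2$ and $\gamma=\lambda\epsilon$. Then (3) holds with $\eta=\log(1+\beta/\epsilon)\lesssim\ell$, and $s\lesssim\lambda m\ell$. Lemma 2.9 gives
$$R_p(\mathcal F,\epsilon)\lesssim r/\lambda+\epsilon^{1/p}+\sqrt{\lambda\epsilon\ell}\lesssim r+\epsilon^{1/p}+(r\epsilon\ell)^{1/3}.\qquad∎$$

## C Minimax Rate

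**Proof of Theorem 2.11.** The upper bounds are Theorem 2.10(b) and (c). Let $C_0\ge1$ exceed the constants in the clean risk bounds of Theorems 2.5 and 2.6. Apply those theorems with $r/C_0$ in place of $r$. The resulting classes have clean risk at most $r$, and the lower bounds shrink by at most a factor $C_0$. ∎

**Proof of Corollary 2.12.** Part (a) follows from Theorem 2.10(a), Lemma 2.1 and $R_p(\mathcal F,\epsilon)\ge R_p(\mathcal F,0)$. For (b), apply Theorem 2.5 with $r=N^{-1/2}$ and $m=\lfloor N^{1-p/2}\rfloor$. Then $R_p(\mathcal F,0)+\epsilon^{1/p}\lesssim N^{-1/2}$, while $R_p(\mathcal F,\epsilon)\gtrsim N^{-1/4-p/8}$. ∎

**Proof of Proposition 2.13.**

*Clean risk.* Write $f=1+\sum_nd_n$, where $1+d_n$ lies in the $n$th cube and $d_n=0$ except for one index $n_0$. Let $1+\hat d_n$ be the plug-in estimator of Lemma 2.4 for the $n$th cube, and put $\mathcal E_n=\|\hat d_n-d_n\|_1$. The computation in that lemma uses only the density on $I_n$. With $w=16^{-n}$, $t=8^{-n}$ and $K=4^n$, it gives $\mathbb E\mathcal E_n\le2N^{-1/2}$.

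Replacing one observation changes $\mathcal E_n$ by at most $2t/(wN)$. There is no change unless the old or the new point lies in $I_n$, a set of probability $w$. By the Efron–Stein inequality,
$$\operatorname{Var}\mathcal E_n\le\frac{4t^2}{wN}=\frac{4^{1-n}}N.$$
Thus $\mathcal E:=\sup_n\mathcal E_n$ satisfies $\mathbb E\mathcal E^2\le8/N+2\sum_n\operatorname{Var}\mathcal E_n\lesssim1/N$.

Only finitely many $\hat d_n$ are nonzero. Output $1+\hat d_{\hat n}$, where $\hat n$ maximizes $\|\hat d_n\|_1$. If $\hat n=n_0$, the error is at most $\mathcal E$. Otherwise $\|\hat d_{n_0}\|_1\le\|\hat d_{\hat n}\|_1\le\mathcal E$, and the error is at most $3\mathcal E$. Hence $R_1(\mathcal F_\star,0)\lesssim N^{-1/2}$.

For the reverse bound, take the members of the first cube with $\theta=0$ and $\theta=N^{-1/2}(1,1,1,1)$. Their $L_1$ distance is of order $N^{-1/2}$, and their KL divergence is at most $1/(4N)$. Pinsker's inequality and (4) finish the argument.

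*Robust risk.* Let $\epsilon=\lfloor\sqrt N\rfloor/N$. Theorem 2.10(b) gives the upper bound $N^{-3/8}$. For the lower bound, take the least $n$ with $16^{-n}\le\epsilon/8$, and put $b=h8^{-n}\asymp\epsilon^{3/4}$ and $K=4^n$. Then $32Nb^2/K\le32N\,16^{-2n}\le1$. Lemma 2.2 gives $R_1(\mathcal F_\star,\epsilon)\gtrsim\epsilon^{3/4}\asymp N^{-3/8}$. ∎

**Proof of Proposition 2.15.**

(a) Fix $r>R_1(\mathcal F,0)$. Since $\Delta\le2$, we may assume $r\le1/3$. Let $\delta\ge4r$. Suppose $f^1,\dots,f^k\in\mathcal F$ are pairwise more than $\delta$ apart in $L_1$ and lie within $2\delta$ of some $g\in\mathcal F$. With $\lambda=4r/\delta$, the densities $f^i_\lambda\in\mathcal F$ are more than $4r$ apart. A clean sample therefore identifies $i$ with probability at least $3/4$. On the other hand,
$$\mathrm{KL}(f^i_\lambda\|g_\lambda)\le\frac{\lambda^2\|f^i-g\|_2^2}{\alpha}\le\frac{2\lambda^2\beta\delta}{\alpha}=\frac{32\beta r^2}{\alpha\delta}.$$
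Fano's inequality gives $\log k\lesssim1+Nr^2/\delta$. A maximal packing is a cover, so
$$\log\mathcal N(\delta)\le\log\mathcal N(2\delta)+C(1+Nr^2/\delta).$$
Sum over dyadic scales and use $\mathcal N(2)=1$. This yields $\log\mathcal N(\delta)\lesssim\log(4/\delta)+Nr^2/\delta$ for $4r\le\delta\le2$. The choice $\delta=4r^{2/3}\vee N^{-1/2}$ gives $\Delta^2\lesssim r^{4/3}+(\log N)/N$. Now let $r$ decrease to $R_1(\mathcal F,0)$.

(b) Take $\mathcal F=\mathcal Q([0,w),K,0)$ with $w=\delta/2$ and $K=\lceil N\delta^2\rceil\le2N\delta^2$. The plug-in estimator has clean root risk at most $\sqrt{wK/N}\le\delta^{3/2}$. Changing one observation moves it by at most $2/N$ in $L_1$. Hence $R_1(\mathcal F,\epsilon)\le\delta^{3/2}+2\epsilon$.

One ball of radius $\delta$ covers $\mathcal F$, so $\Delta\le\delta$. The $L_1$ distance between the members with parameters $\theta,\theta'$ is $hwK^{-1}\sum_j|\theta_j-\theta'_j|$. A ball of radius $\delta'$ therefore has parameter volume at most
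$$\frac{(2K\delta'/(hw))^K}{K!}\le\Big(\frac{2e\delta'}{hw}\Big)^K.$$
The cube has volume $2^K$, so $\log\mathcal N(\delta')\ge K$ whenever $\delta'\le hw/e^2$. It follows that $\Delta^2\ge(K/N)\wedge(hw/e^2)^2\gtrsim\delta^2$. ∎
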